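\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\ud}{u^\dagger}
\newcommand{\kdp}{k_{\mathrm{dp}}}

\title{A short convergence proof for denoiser driven\\ iterative regularization with early stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Denoiser driven iterative regularization (\texttt{DDIR}) solves nonlinear ill-posed problems by combining an adaptive Landweber step with a denoising step. The main theorem of Bajpai, Giri, Jahn and Jha states that the method, stopped by the discrepancy principle, converges in norm as the noise vanishes. We give a short, self-contained proof under the same hypotheses. One descent estimate, together with a comparison of two stopping thresholds for the same data, shows that the limiting worst-case error $L$ satisfies $(1+2s)L^2\le L^2$ for some $s>0$. The proof needs no exact-data iteration, no Cauchy sequence argument and no continuity of the step sizes. The convergence obtained is uniform over all admissible step sizes and denoising strengths.
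\end{abstract}

\section{Introduction}
Many imaging tasks amount to recovering an element $\ud$ of a Hilbert space $U$ from data $v^\delta$ in a Hilbert space $V$, where
\begin{equation}\label{eq:model}
\|v^\delta-v\|\le\delta,\qquad v=\cG(\ud).
\end{equation}
The forward operator $\cG:\operatorname{dom}(\cG)\subseteq U\to V$ may be nonlinear, and the noise level $\delta>0$ is known. Since $\cG$ typically has no continuous inverse, the problem has to be regularized \cite{EHN}.

One way to supply prior information is through an image denoiser $D:U\to U$. Plug-and-play methods \cite{VBW} put $D$ in the place of a proximal map, and their regularization property was studied in \cite{EH}. Regularization by denoising \cite{REM} uses $u-D(u)$ as a penalty gradient. Building on the latter, Bajpai, Giri, Jahn and Jha \cite{BGJJ} introduced the \texttt{DDIR} iteration
\begin{equation}\label{eq:ddir}
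u_{k+1}^\delta=u_k^\delta-\mu_k\,\cG'(u_k^\delta)^*\big(\cG(u_k^\delta)-v^\delta\big)-\lambda_k\big(u_k^\delta-D_{h_k}(u_k^\delta)\big),\qquad u_0^\delta=u_0 .
\end{equation}
Here $D_h=hD+(1-h)I$, and $\mu_k,\lambda_k$ are chosen adaptively. For a fixed $\tau>1$, the iteration stops at the index given by the discrepancy principle,
\begin{equation}\label{eq:dp}
\kdp=\min\big\{k\ge0:\ \|\cG(u_k^\delta)-v^\delta\|\le\tau\delta\big\}.
\end{equation}
Their main result \cite[Theorem 4.7]{BGJJ} is that $u^\delta_{\kdp}$ converges in norm to a solution as $\delta\to0$.

The proof in \cite{BGJJ} follows the scheme of Hanke, Neubauer and Scherzer \cite{HNS}, which is also used in recent work on related methods \cite{GLT,GJ}. After monotonicity of the error is established, a second algorithm is set up for exact data and its iterates are shown to form a Cauchy sequence. Each noisy iterate is then shown to converge to its exact counterpart. Finally, bounded and unbounded stopping indices are treated separately. For \texttt{DDIR} this route is laborious, because the parameters are quotients whose denominators can vanish. The exact-data algorithm contains a switch, its stagnation has to be analyzed, and the stability proof splits into several cases.

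We replace everything after the monotonicity estimate by a direct argument. Write $z_k=u_k^\delta-\ud$ and $N=\kdp$. The calculation which shows that the iterates approach $\ud$ also shows that they approach the reflected point $\ud-sz_N$, for a small constant $s>0$. This gives
\[
(1+2s)\|z_N\|^2\le\|z_m\|^2+2s\langle z_m,z_N\rangle,\qquad 0\le m\le N .
\]
We choose $m$ as the index at which the method would have stopped had the noise level been overestimated as $\varepsilon$. For fixed $\varepsilon$ and $\delta\to0$, the inner product tends to zero. Hence the limiting worst-case error is at most a fixed fraction of itself, and so it vanishes.

Several ingredients come from earlier work. The descent estimate without reflection is that of \cite[Proposition 3.3 and Lemma 3.4]{BGJJ}, and our use of the tangential cone condition goes back to \cite{HNS}. Reflection as a source of strong convergence appears in Bruck's theorem on gradient flows of even convex functionals \cite{Bruck}. Closer to our setting, Kindermann \cite[Lemma 4.2]{Kin} tests exact-data gradient steps against the scaled reflection of a later iterate. Clason and Nhu \cite[Section 2.2]{CN} prove weak convergence of stopped Landweber iterates and use compactness in place of continuous dependence on the data. They then construct a limit iteration and show that it is a Cauchy sequence. Our contribution is to reflect the stopped noisy iterate and to compare two stopping thresholds, which makes any limit iteration unnecessary. We are not aware of an earlier use of this argument.

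Section~\ref{sec:prelim} lists the assumptions. Section~\ref{sec:method} describes the method and proves the descent estimate and finite termination. Section~\ref{sec:conv} proves the convergence theorem, and Section~\ref{sec:concl} comments on the scope of the argument. Only elementary Hilbert space facts are used without proof.

\section{Preliminaries and assumptions}\label{sec:prelim}
The spaces $U$ and $V$ are real, and $\cB(\wp,u)$ is the closed ball with radius $\wp$ and center $u$. The next two assumptions hold throughout. They are Assumptions 2.1 and 2.8 of \cite{BGJJ}, together with the standing hypothesis on fixed points that follows Assumption 2.8 there.

\begin{assumption}\label{ass:G}\leavevmode
\begin{enumerate}
\item[(A1)] For some $\wp>0$ we have $\cB(2\wp,u_0)\subset\operatorname{dom}(\cG)$, and the equation $\cG(u)=v$ has a solution $\ud\in\cB(\wp,u_0)$.
\item[(A2)] The operator $\cG$ is continuous.
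\item[(A3)] The Fr\'echet derivative $\cG'$ exists and is continuous on $\cB(2\wp,u_0)$, with $\|\cG'(u)\|\le B_{\cG}$ there. For some $\zeta\in[0,1)$, all $u,\bar u$ in this ball satisfy the tangential cone condition
\begin{equation}\label{eq:tcc}
\|\cG(u)-\cG(\bar u)-\cG'(\bar u)(u-\bar u)\|\le\zeta\|\cG(u)-\cG(\bar u)\| .
\end{equation}
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:D}
There is $q\in(0,1)$ such that $\|D(u)-D(\bar u)\|\le q\|u-\bar u\|$ for all $u,\bar u\in U$. Every solution of $\cG(u)=v$ is a fixed point of $D$.
\end{assumption}

We shall work in the ball $\cB:=\cB(\wp,\ud)$, which contains $u_0$ and is contained in $\cB(2\wp,u_0)$.

\begin{proposition}\label{prop:weak}
The solution $\ud$ is unique. If $x_l\in\cB$ and $\cG(x_l)\to v$, then $x_l\rightharpoonup\ud$.
\end{proposition}

\begin{proof}
A contraction has at most one fixed point, which gives uniqueness. By \eqref{eq:tcc},
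\[
(1-\zeta)\|\cG(x)-v\|\le\|\cG'(\ud)(x-\ud)\|\le(1+\zeta)\|\cG(x)-v\|,\qquad x\in\cB .
\]
The upper bound gives $\cG'(\ud)(x_l-\ud)\to0$. Thus every weak subsequential limit $x$ of the bounded sequence $(x_l)$ lies in $\cB$ and satisfies $\cG'(\ud)(x-\ud)=0$. The lower bound then gives $\cG(x)=v$, so $x=\ud$.
\end{proof}

\section{Denoiser driven iterative regularization}\label{sec:method}
\subsection{The method}
We abbreviate
\[
z_k=u_k^\delta-\ud,\qquad r_k=\cG(u_k^\delta)-v^\delta,\qquad g_k=\cG'(u_k^\delta)^*r_k,\qquad w_k=h_k\big(u_k^\delta-D(u_k^\delta)\big),
\]
so that \eqref{eq:ddir} reads $z_{k+1}=z_k-\mu_kg_k-\lambda_kw_k$. Given positive constants $\gamma_0,\gamma_1,\nu_0,\nu_1$ and denoising strengths $h_k\in(0,1)$, \texttt{DDIR} \cite[Algorithm 3.1]{BGJJ} uses
\begin{equation}\label{eq:rules}
\mu_k=\min\Big\{\frac{\gamma_0\|r_k\|^2}{\|g_k\|^2},\,\gamma_1\Big\},\qquad
\lambda_k=\min\Big\{\frac{\nu_0\|r_k\|^2}{\|w_k\|^2},\,\nu_1\Big\},
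\end{equation}
with $\mu_k=\gamma_1$ if $g_k=0$, and $\lambda_k=0$ if $w_k=0$. As in \cite{BGJJ}, $\gamma>0$ denotes a fixed lower bound for the step sizes $\mu_k$. For iterates in $\cB$, any $\gamma\le\min\{\gamma_0/B_{\cG}^2,\gamma_1\}$ is such a bound. We shall use only the inequalities
\begin{equation}\label{eq:adm}
\gamma\le\mu_k\le\gamma_1,\qquad \mu_k\|g_k\|^2\le\gamma_0\|r_k\|^2,\qquad
0\le\lambda_k\le\nu_1,\qquad \lambda_k\|w_k\|^2\le\nu_0\|r_k\|^2 .
\end{equation}

\begin{definition}
A \emph{run at level $\delta>0$} consists of data $v^\delta$ satisfying \eqref{eq:model} and of the iterates \eqref{eq:ddir}, computed with any $h_k\in(0,1)$ and any $\mu_k,\lambda_k$ satisfying \eqref{eq:adm}, and stopped by \eqref{eq:dp}.
\end{definition}

In particular, \texttt{DDIR} generates a run. From now on we impose the parameter condition of \cite[(3.6)]{BGJJ}. With $c_q=(1-q)/(1+q)^2$ and $\beta=\zeta+(1+\zeta)/\tau$, it reads
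\begin{equation}\label{eq:C}
c_q\le\nu_1,\qquad \cC:=\gamma-\nu_0(\nu_1-c_q)-\gamma_1(\gamma_0+\beta)>0 .
\end{equation}
Since $\gamma\le\gamma_1$, this forces $\beta<1$. We fix the constant
\[
s:=\min\Big\{c_q,\ \frac{\cC}{8\gamma_1+2\nu_0}\Big\}>0 .
\]

\subsection{Monotonicity and finite termination}
The following estimate will be used twice: with $y=0$, and with $y$ equal to the final error.

\begin{lemma}[Monotonicity]\label{lem:step}
Consider an iterate $u_k^\delta\in\cB$ of a run, with $\|r_k\|>\tau\delta$. If $y\in U$ satisfies $\|y\|\le\|z_k\|$ and $\|\cG(\ud+y)-v^\delta\|\le\tau\delta$, then
\begin{equation}\label{eq:step}
\|z_{k+1}+sy\|^2\le\|z_k+sy\|^2-\cC\|r_k\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $u=u_k^\delta$, $A=\cG'(u)$ and $\xi=z_k+sy$, and drop the index $k$. For $x\in\cB$, condition \eqref{eq:tcc} and the triangle inequality give
\[
\|A(u-x)-r\|\le\zeta\|\cG(x)-\cG(u)\|+\|\cG(x)-v^\delta\|\le\zeta\|r\|+(1+\zeta)\|\cG(x)-v^\delta\| .
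\]
Taking $x=\ud$ and $x=\ud+y$, we get $\|Az-r\|\le\beta\|r\|$ and $\|A(z-y)-r\|\le3\|r\|$. Hence $\|Ay\|\le4\|r\|$, and
\begin{equation}\label{eq:g}
\langle g,\xi\rangle=\langle r,Az+sAy\rangle\ge(1-\beta-4s)\|r\|^2 .
\end{equation}

Next, $p=u-D(u)$ satisfies $\|p-z\|=\|D(u)-D(\ud)\|\le q\|z\|$. Thus $\langle p,z\rangle\ge(1-q)\|z\|^2$ and $\|p\|\le(1+q)\|z\|$. Since $\|y\|\le\|z\|$ and $s\le c_q$,
\[
\langle p,\xi\rangle\ge\big(1-q-s(1+q)\big)\|z\|^2\ge(c_q-s)(1+q)^2\|z\|^2\ge(c_q-s)\|p\|^2 .
\]
As $w=hp$ with $0<h<1$, it follows that
\begin{equation}\label{eq:w}
\langle w,\xi\rangle\ge(c_q-s)\|w\|^2 .
\end{equation}

We now expand the square, use $\|\mu g+\lambda w\|^2\le2\mu^2\|g\|^2+2\lambda^2\|w\|^2$, and insert \eqref{eq:g}, \eqref{eq:w} and \eqref{eq:adm}:
\begin{align*}
\tfrac12\big(\|\xi-\mu g-\lambda w\|^2-\|\xi\|^2\big)
&\le\mu\big(\mu\|g\|^2-\langle g,\xi\rangle\big)+\lambda\big(\lambda\|w\|^2-\langle w,\xi\rangle\big)\\
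&\le\mu(\gamma_0+\beta+4s-1)\|r\|^2+(\nu_1-c_q+s)\,\lambda\|w\|^2\\
&\le\big[\gamma_1(\gamma_0+\beta+4s)-\gamma+\nu_0(\nu_1-c_q+s)\big]\|r\|^2 .
\end{align*}
The last bracket equals $-\cC+s(4\gamma_1+\nu_0)$, which is at most $-\cC/2$.
\end{proof}

\begin{theorem}\label{thm:finite}
Every run at level $\delta$ stays in $\cB$ and stops at an index $N=\kdp\le\wp^2/(\cC\tau^2\delta^2)$. Moreover,
\begin{equation}\label{eq:key}
(1+2s)\|z_N\|^2\le\|z_m\|^2+2s\langle z_m,z_N\rangle,\qquad 0\le m\le N .
\end{equation}
\end{theorem}

\begin{proof}
We have $\|z_0\|\le\wp$. By induction and Lemma~\ref{lem:step} with $y=0$, every step of the run decreases $\|z_k\|^2$ by at least $\cC\tau^2\delta^2$. This proves the first assertion and shows that $\|z_N\|\le\|z_k\|$ for $k\le N$. Since also $\|r_N\|\le\tau\delta$, the lemma applies with $y=z_N$ for every $k<N$. Therefore $\|z_N+sz_N\|^2\le\|z_m+sz_N\|^2$, and expanding both sides gives \eqref{eq:key}.
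\end{proof}

\section{Convergence analysis}\label{sec:conv}
\subsection{Compactness}
To control the inner product in \eqref{eq:key}, we note that a bounded number of steps reaches only a compact set.

\begin{lemma}\label{lem:compact}
Consider a sequence of runs at levels $\delta_l\to0$. For each $n\ge0$, all their iterates of index at most $n$ lie in one compact set $K_n$.
\end{lemma}

\begin{proof}
The set $Y=\{v\}\cup\{v^{\delta_l}:l\ge1\}$ is compact, and the map
\[
\Phi(u,\tilde v,\mu,t)=u-\mu\,\cG'(u)^*\big(\cG(u)-\tilde v\big)-t\big(u-D(u)\big)
\]
is continuous on $\cB\times V\times\mathbb R^2$. Hence the sets
\[
K_0=\{u_0\},\qquad K_{n+1}=\cB\cap\Phi\big(K_n\times Y\times[0,\gamma_1]\times[0,\nu_1]\big)
\]
are compact. Taking $\mu=t=0$ shows that $K_n\subset K_{n+1}$. Each step of a run is an application of $\Phi$ with $\mu=\mu_k$ and $t=\lambda_kh_k$, and it ends in $\cB$ by Theorem~\ref{thm:finite}. The claim follows by induction.
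\end{proof}

\subsection{Convergence for noisy data}
We can now prove \cite[Theorem 4.7]{BGJJ}, in a form that is uniform over all runs.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:G} and~\ref{ass:D} hold, let $\tau>1$, and assume \eqref{eq:C}. Let $E(\delta)$ be the supremum of $\|u^\delta_{\kdp}-\ud\|$ over all runs at level $\delta$. Then $E(\delta)\to0$ as $\delta\to0$. In particular, the output of \texttt{DDIR} converges to the solution $\ud\in\cB(\wp,u_0)$:
\[
\lim_{\delta\to0}\|u^\delta_{\kdp}-\ud\|=0 .
\]
\end{theorem}

\begin{proof}
Put $L=\limsup_{\delta\to0}E(\delta)$, so that $L\le\wp$ by Theorem~\ref{thm:finite}. Choose runs at levels $\delta_l\to0$ whose final errors $b_l$ satisfy $\|b_l\|\to L$. By \eqref{eq:model} and \eqref{eq:dp}, $\|\cG(\ud+b_l)-v\|\le(\tau+1)\delta_l$. Proposition~\ref{prop:weak} therefore gives $b_l\rightharpoonup0$.

Fix $\varepsilon>0$ and consider those $l$ with $\delta_l\le\varepsilon$. Cut the $l$-th run at the first index where the residual norm is at most $\tau\varepsilon$, and let $a_l$ be the error at that index. The shortened run is a run at level $\varepsilon$, because its data lie within $\varepsilon$ of $v$ and \eqref{eq:adm} does not involve the noise level. Consequently $\|a_l\|\le E(\varepsilon)$, and the shortened run has at most $\wp^2/(\cC\tau^2\varepsilon^2)$ steps. By Lemma~\ref{lem:compact}, the $a_l$ lie in a compact set. A bounded weakly null sequence tends to zero uniformly when tested against a compact set, so $\langle a_l,b_l\rangle\to0$.

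Now \eqref{eq:key} gives $(1+2s)\|b_l\|^2\le E(\varepsilon)^2+2s\langle a_l,b_l\rangle$. Letting $l\to\infty$, we obtain
\[
(1+2s)L^2\le E(\varepsilon)^2\qquad\text{for every }\varepsilon>0 .
\]
Taking the upper limit as $\varepsilon\to0$ yields $(1+2s)L^2\le L^2$. Hence $L=0$.
\end{proof}

\begin{remark}[Exact data]
Convergence for exact data is a consequence of Theorem~\ref{thm:main}. Iterate with data $v$ and parameters satisfying \eqref{eq:adm}. If some residual vanishes, that iterate equals $\ud$. Otherwise, for every $\delta>0$ an initial segment of the iteration is a run at level $\delta$, and these segments exhaust the iteration as $\delta\to0$. The error is therefore decreasing and eventually at most $E(\delta)$, so it tends to zero.
\end{remark}

\begin{remark}[The weight $\lambda_k$]
Theorem 4.7 of \cite{BGJJ} is stated for the rule \eqref{eq:rules}, and this is the statement proved above. The exact-data algorithm and the proofs in \cite[Section 4]{BGJJ} have $\|w_k\|$ instead of $\|w_k\|^2$ in the denominator of $\lambda_k$. The Cauchy estimate there uses the resulting bound $\lambda_k\|w_k\|\le\nu_0\|r_k\|^2$, which \eqref{eq:rules} does not provide and which we do not need. Since $\|w_k\|\le2\wp$ on $\cB$, that variant satisfies \eqref{eq:adm} with $2\wp\nu_0$ in place of $\nu_0$. Theorem~\ref{thm:main} thus covers it too, provided \eqref{eq:C} holds after this replacement.
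\end{remark}

\section{Conclusion}\label{sec:concl}
The regularization property of \texttt{DDIR} follows from one descent estimate and a comparison of two stopping thresholds. The parameters enter only through \eqref{eq:adm}, so they may depend discontinuously on the data and on earlier iterates. The condition $h_k\to0$ and the differentiability, homogeneity and Jacobian symmetry of the denoiser, which appear in \cite{BGJJ}, are not needed.

The argument does use uniqueness of the solution, which the hypotheses of \cite{BGJJ} imply through Assumption~\ref{ass:D}, and it gives no rate of convergence. It would be interesting to know whether it can be adapted to denoisers that are only nonexpansive, for which several solutions may be fixed points.

\end{document}
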